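\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Problem}{Problem}

\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}

\title{A One-Path Convergence Proof for Discrete-Time Distributed Observers over Jointly Connected Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Liu and Huang proved that their distributed observer and adaptive distributed observer converge exponentially when the system matrix of the discrete-time leader has spectral radius at most one and the network, switching among finitely many weighted digraphs, is jointly connected. In this paper, we give a short self-contained proof of both results under the same assumptions. We sort the errors of the averaging dynamics and add them with geometric weights. One path, from the leader to the follower with the largest error, shows that this sum contracts over a single connectivity window. The adaptive observer reduces to the same inequality, so no consensus theorem, induction on reachable sets, or perturbation theorem is needed. The proof also gives an explicit convergence rate. We then recover the application to cooperative output regulation, and show by an example that the key inequality can hold with equality when the window has length one.
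\end{abstract}

\section{Introduction}\label{sec-intro}

A distributed observer lets every follower in a multi-agent system reconstruct the state of a leader by communicating only with its neighbors. For continuous-time linear leaders, such observers were introduced in \cite{SuHuang12} for static networks and in \cite{SuHuangCyber12} for jointly connected switching networks. Here the leader is the discrete-time system
\begin{equation}\label{eq-leader}
  v(t+1)=Sv(t), \qquad t=0,1,2,\ldots
\end{equation}
with $v\in\RR^{q}$ and $S\in\RR^{q\times q}$. For this leader, the static case was treated in \cite{YanHuang16}, and an adaptive version, in which the followers estimate $S$ as well, was given in \cite{Huang17}. The switching case was treated in \cite{YanHuang17} for a marginally stable $S$ and undirected links among the followers.

Liu and Huang \cite{LiuHuang18} removed these two restrictions. They showed that both the distributed observer and its adaptive version converge exponentially over a jointly connected switching digraph whenever the spectral radius of $S$ is at most one. Their proof takes the convergence of the averaging dynamics from Moreau's consensus theorem \cite{Moreau05}, passes from uniform asymptotic stability to exponential stability, and then estimates a Kronecker product. The adaptive case further uses a perturbation theorem from \cite{Rugh96} and a lemma on systems with decaying inputs. Later work admits exponentially unstable modes, in discrete time with more general weights \cite{JLiuHuang21}, and in continuous time with undirected links among the followers \cite{ChenLiuHuang26}.

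The simplest earlier route that we know replaces Moreau's theorem by the classical estimate for products of stochastic matrices; see \cite{JLM03,BHOT05,Nowak13}, and \cite{QinGaoYu14} for leaderless agents with linear dynamics. With $N$ followers, one tracks the set of nodes that the leader has influenced, proves by induction that this set grows in each connectivity window, and bounds the accumulated influence after $N$ windows. That many windows may be needed, since the largest error can stay constant until the last of them.

In this paper, we measure the errors by a quantity that contracts over \emph{every} window, namely, the geometrically weighted sum of the sorted errors. Its decrease follows from one path and one telescoping sum. We then observe that a suitable combination of the two errors of the adaptive observer obeys the same homogeneous inequality as the averaging dynamics. Thus, a single lemma proves both observer theorems of \cite{LiuHuang18} under their original assumptions.

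Geometrically weighted sums of sorted states are not new. Hendrickx and Tsitsiklis \cite{HT13} used them as monotone quantities for cut-balanced systems, in which influence is reciprocated, and Chazelle \cite{Chazelle18} used weights that are exponential in the ranks to bound the $s$-energy of averaging systems. Angeli and Bliman \cite{AngeliBliman07} bounded consensus rates by comparison with a fixed matrix whose size is a tree depth. What we add is the path argument, which makes such a sum contract without any reciprocity, and the reduction of the adaptive case.

Section \ref{sec-lemma} contains the lemma, and Section \ref{sec-observers} derives the two observer theorems from it. Section \ref{sec-application} recovers the result of \cite{LiuHuang18} on cooperative output regulation. Section \ref{sec-example} gives an extremal example, and Section \ref{sec-conclusion} closes the paper.

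\medskip

\noindent{\em Notation.} We write $\ZZ^{+}=\{0,1,2,\ldots\}$, and use $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Inequalities between vectors are componentwise. The statement $x(t)=O(r^{t})$ means that $r^{-t}\|x(t)\|$ is bounded; the bound may depend on the initial conditions. The spectral radius of a square matrix $A$ is $\rho(A)$. The only result that we quote is the standard fact \cite{Horn} that
\begin{equation}\label{eq-powers}
  A^{t}=O(\beta^{t}) \quad \text{for every } \beta>\rho(A).
\end{equation}

\section{A Technical Lemma}\label{sec-lemma}

Let $\bar{\mathcal{G}}_{\sigma(t)}$ be a switching digraph\footnote{The graph terminology is collected in the Appendix.} on the nodes $0,1,\ldots,N$, with adjacency weights $a_{ij}(t)$. Node $0$ is the leader and the other $N\ge1$ nodes are the followers. The two assumptions of \cite{LiuHuang18} are as follows.

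\begin{Assumption}\label{ass-connected}
The digraph is jointly connected: for some $T\in\ZZ^{+}$ and every $t\in\ZZ^{+}$, the union $\bigcup_{s=t}^{t+T}\bar{\mathcal{G}}_{\sigma(s)}$ contains a path from node $0$ to each follower.
\end{Assumption}

\begin{Assumption}\label{ass-radius}
$\rho(S)\le1$.
\end{Assumption}

For $i=1,\ldots,N$ and $j\ne i$, define the normalized weights
\begin{equation*}
  \omega_{ii}(t)=\frac{1}{1+\sum_{l=0}^{N}a_{il}(t)}, \qquad
  \omega_{ij}(t)=a_{ij}(t)\,\omega_{ii}(t).
\end{equation*}
The observers do not use the weights $\omega_{0j}$, so we set $\omega_{00}(t)=1$ and $\omega_{0j}(t)=0$ for $j\ne0$. The matrix $\Omega(t)=[\omega_{ij}(t)]_{i,j=0}^{N}$ is then stochastic and has a positive diagonal. It takes finitely many values, so its positive entries have a common lower bound $\delta\in(0,1)$. Put
\begin{equation}\label{eq-constants}
  \tau=T+1,\quad \alpha=\delta^{\tau},\quad
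  \lambda=\left(1-(1-\alpha)\alpha^{N}\right)^{1/\tau}<1.
\end{equation}

\begin{Lemma}\label{lem-key}
Under Assumption \ref{ass-connected}, let $z(t)$, $t\ge t_{0}$, be vectors with nonnegative components $z_{0}(t),\ldots,z_{N}(t)$ such that
\begin{equation}\label{eq-sub}
  z_{0}(t)=0, \qquad z(t+1)\le\Omega(t)z(t).
\end{equation}
Then $z(t)=O(\lambda^{t})$.
\end{Lemma}

\begin{Proof}
Sort the components of $z(t)$ as $y_{1}(t)\ge\cdots\ge y_{N}(t)\ge y_{N+1}(t)=0$, and let
\begin{equation*}
  V(t)=y_{1}(t)+\alpha y_{2}(t)+\cdots+\alpha^{N-1}y_{N}(t).
\end{equation*}

Fix $t\ge t_{0}$, and take a path in $\bigcup_{s=t}^{t+T}\bar{\mathcal{G}}_{\sigma(s)}$ from node $0$ to a follower $m$ with $z_{m}(t)=y_{1}(t)$. For each follower $i$, let $f(i)$ be the predecessor of $i$ if $i$ lies on this path, and let $f(i)=i$ otherwise. The list $f(1),\ldots,f(N)$ contains every node except $m$ exactly once. Hence the numbers $z_{f(i)}(t)$ are $y_{2}(t),\ldots,y_{N+1}(t)$ in some order.

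By (\ref{eq-sub}), $z(t+\tau)\le Wz(t)$ for the stochastic matrix $W=\Omega(t+T)\cdots\Omega(t)$. Moreover, $W_{i,f(i)}\ge\alpha$. Indeed, one term of this entry is a product of $\tau$ positive weights: the weight $\omega_{i,f(i)}(s)$ at an instant $s$ when it is positive, and diagonal weights at all other instants. Therefore,
\begin{equation*}
  z_{i}(t+\tau)\le(1-\alpha)y_{1}(t)+\alpha z_{f(i)}(t),\quad i=1,\ldots,N.
\end{equation*}
Sorting preserves componentwise inequalities, so
\begin{equation}\label{eq-shift}
  y_{k}(t+\tau)\le(1-\alpha)y_{1}(t)+\alpha y_{k+1}(t),\quad k=1,\ldots,N.
\end{equation}
Multiplying by $\alpha^{k-1}$ and adding gives
\begin{align}
  V(t+\tau)&\le(1-\alpha^{N})y_{1}(t)+\bigl(V(t)-y_{1}(t)\bigr)\notag\\
           &=V(t)-\alpha^{N}y_{1}(t).\label{eq-drop}
\end{align}
Since $y_{1}(t)\ge(1-\alpha)V(t)$, we get $V(t+\tau)\le\lambda^{\tau}V(t)$ for all $t\ge t_{0}$. Thus, $z_{i}(t)\le V(t)=O(\lambda^{t})$.
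\end{Proof}

\begin{Remark}
The estimate is uniform in $t_{0}$. Since $y_{1}$ is nonincreasing by (\ref{eq-sub}), the proof gives
\begin{equation*}
  y_{1}(t)\le(1-\alpha)^{-1}\lambda^{t-t_{0}-T}y_{1}(t_{0}),\qquad t\ge t_{0}.
\end{equation*}
Applied to the absolute values of a solution of the averaging dynamics with leader value zero, this recovers \cite[Lemma 1]{LiuHuang18} with explicit constants.
\end{Remark}

\begin{Remark}
The classical argument is also elementary, but it follows the influence of the leader to all followers across $N$ windows, and removes the fraction $\alpha^{N}$ of the largest error over that whole period. The proof above looks at one window and one follower, and removes the fraction $(1-\alpha)\alpha^{N}$ of $V$ in that window. The shift along the path, which resembles an augmenting path in matching theory, simply exchanges the largest error for the zero error of the leader. The function $V$ depends on $\delta$, as one should expect: on three or more nodes, no single submultiplicative consensus seminorm makes all rooted stochastic matrices with positive diagonals contractive \cite{OfirMorse26}.
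\end{Remark}

\section{Discrete-Time Distributed Observers}\label{sec-observers}

We now apply Lemma \ref{lem-key} to the two observers of \cite{LiuHuang18}. Throughout, $\eta_{0}=v$, the vector $\eta_{i}\in\RR^{q}$ is the estimate held by follower $i$, and $\tilde{\eta}_{i}=\eta_{i}-v$. Sums over $j$ run from $0$ to $N$.

\subsection{Distributed Observer}

For $i=1,\ldots,N$, the distributed observer is
\begin{equation}\label{eq-observer}
  \eta_{i}(t+1)=S\eta_{i}(t)+S\sum_{j}\omega_{ij}(t)\bigl(\eta_{j}(t)-\eta_{i}(t)\bigr).
\end{equation}

\begin{Theorem}\label{thm-observer}
Under Assumption \ref{ass-connected}, every solution of (\ref{eq-leader}) and (\ref{eq-observer}) satisfies $\tilde{\eta}_{i}(t)=O(r^{t})$, $i=1,\ldots,N$, for each $r>\lambda\rho(S)$. In particular, under Assumptions \ref{ass-connected} and \ref{ass-radius}, $\eta_{i}(t)-v(t)\to0$ exponentially for all initial conditions.
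\end{Theorem}

\begin{Proof}
The rows of $\Omega(t)$ sum to one, so $\tilde{\eta}_{i}(t+1)=S\sum_{j}\omega_{ij}(t)\tilde{\eta}_{j}(t)$. Hence $\tilde{\eta}_{i}(t)=S^{t}\xi_{i}(t)$, where
\begin{equation*}
  \xi_{i}(t+1)=\sum_{j}\omega_{ij}(t)\xi_{j}(t),\qquad \xi_{i}(0)=\tilde{\eta}_{i}(0)
\end{equation*}
for $i=0,\ldots,N$. The numbers $z_{i}=\|\xi_{i}\|$ satisfy (\ref{eq-sub}), so $\xi_{i}(t)=O(\lambda^{t})$. By (\ref{eq-powers}), $S^{t}=O((r/\lambda)^{t})$, and the bound follows. Under Assumption \ref{ass-radius}, we can take $r\in(\lambda,1)$.
\end{Proof}

\begin{Remark}
The last assertion is \cite[Theorem 1]{LiuHuang18}. The bound also gives exponential convergence when $1<\rho(S)<1/\lambda$. That such a margin exists is known; compare \cite{QinGaoYu14,JLiuHuang21}.
\end{Remark}

\subsection{Adaptive Distributed Observer}

In the adaptive observer, follower $i$ replaces $S$ by an estimate $S_{i}\in\RR^{q\times q}$. With $S_{0}=S$, the updates for $i=1,\ldots,N$ are
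\begin{subequations}\label{eq-adaptive}
\begin{align}
  S_{i}(t+1)&=S_{i}(t)+\sum_{j}\omega_{ij}(t)\bigl(S_{j}(t)-S_{i}(t)\bigr)\label{eq-adaptive-S}\\
  \eta_{i}(t+1)&=S_{i}(t)\Bigl(\eta_{i}(t)+\sum_{j}\omega_{ij}(t)\bigl(\eta_{j}(t)-\eta_{i}(t)\bigr)\Bigr).\label{eq-adaptive-eta}
\end{align}
\end{subequations}
Let $\tilde{S}_{i}=S_{i}-S$. The next statement contains \cite[Theorem 2]{LiuHuang18}.

\begin{Theorem}\label{thm-adaptive}
Under Assumption \ref{ass-connected}, every solution of (\ref{eq-leader}) and (\ref{eq-adaptive}) satisfies, for $i=1,\ldots,N$,
\begin{enumerate}
\item[(i)] $\tilde{S}_{i}(t)=O(\lambda^{t})$;
\item[(ii)] $\tilde{\eta}_{i}(t)=O(r^{t})$ for each $r>\lambda\rho(S)$. In particular, if Assumption \ref{ass-radius} also holds, then $\eta_{i}(t)-v(t)\to0$ exponentially.
\end{enumerate}
\end{Theorem}

\begin{Proof}
Since the rows of $\Omega(t)$ sum to one,
\begin{align}
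  \tilde{S}_{i}(t+1)&=\sum_{j}\omega_{ij}(t)\tilde{S}_{j}(t)\label{eq-error-S}\\
  \tilde{\eta}_{i}(t+1)&=S_{i}(t)\sum_{j}\omega_{ij}(t)\tilde{\eta}_{j}(t)+\tilde{S}_{i}(t)v(t).\label{eq-error-eta}
\end{align}

\emph{Part (i).} By (\ref{eq-error-S}), Lemma \ref{lem-key} applies to $z_{i}=\|\tilde{S}_{i}\|$.

\emph{Part (ii).} Let $\gamma=r/\lambda$ and choose $\beta$ with $\rho(S)<\beta<\gamma$. By (\ref{eq-powers}), $|x|=\sum_{k\ge0}\beta^{-k}\|S^{k}x\|$ is a norm on $\RR^{q}$, and $|S|\le\beta$ in the induced matrix norm. By Part (i), there is a $t_{0}$ such that $|S_{i}(t)|\le\gamma$ for all $i$ and all $t\ge t_{0}$.

Put $g_{i}(t)=|\tilde{S}_{i}(t)|\,|v(t)|$. For $t\ge t_{0}$, equations (\ref{eq-leader}), (\ref{eq-error-S}), and (\ref{eq-error-eta}) give
\begin{align*}
  g_{i}(t+1)&\le\sum_{j}\omega_{ij}(t)\,\beta g_{j}(t)\\
  |\tilde{\eta}_{i}(t+1)|&\le\sum_{j}\omega_{ij}(t)\bigl(\gamma|\tilde{\eta}_{j}(t)|+\delta^{-1}g_{j}(t)\bigr)
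\end{align*}
where the second line uses $g_{i}(t)\le\delta^{-1}\omega_{ii}(t)g_{i}(t)$. Let $c>0$ solve $\delta^{-1}+c\beta=c\gamma$. Adding $c$ times the first line to the second shows that
\begin{equation*}
  z_{i}(t)=\gamma^{-t}\bigl(|\tilde{\eta}_{i}(t)|+c\,g_{i}(t)\bigr)
\end{equation*}
satisfies (\ref{eq-sub}). By Lemma \ref{lem-key}, $|\tilde{\eta}_{i}(t)|\le\gamma^{t}z_{i}(t)=O(r^{t})$. Under Assumption \ref{ass-radius}, we can again take $r\in(\lambda,1)$.
\end{Proof}

\begin{Remark}
The finiteness of the family of digraphs was used only to obtain $\delta$. Both theorems therefore hold for arbitrary time-varying weights that satisfy Assumption \ref{ass-connected}, provided the positive $\omega_{ij}(t)$ are bounded away from zero.
\end{Remark}

\section{An Application}\label{sec-application}

For completeness, we deduce \cite[Theorem 3]{LiuHuang18}. The argument of this section is the usual one in cooperative output regulation \cite{SuHuang12,LiuHuang18}.

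\subsection{Problem Formulation}

Let follower $i$, $i=1,\ldots,N$, be the plant
\begin{align}\label{eq-plant}
  x_{i}(t+1)&=A_{i}x_{i}(t)+B_{i}u_{i}(t)+E_{i}v(t)\notag\\
  e_{i}(t)&=C_{i}x_{i}(t)+D_{i}u_{i}(t)+F_{i}v(t)
\end{align}
with state $x_{i}$, input $u_{i}$, and regulated output $e_{i}$.

\begin{Problem}\label{prob}
Design a linear dynamic control law, in which each follower uses only its own state and data from its current neighbors, so that, for all initial conditions, every $e_{i}(t)$ tends to zero and the closed-loop state is bounded whenever $v$ is bounded.
\end{Problem}

\begin{Assumption}\label{ass-stabilizable}
For each $i$, there is a gain $K_{xi}$ with $\rho(A_{i}+B_{i}K_{xi})<1$.
\end{Assumption}

\begin{Assumption}\label{ass-regulator}
For each $i$, there are matrices $X_{i}$ and $U_{i}$ with
\begin{equation*}
  X_{i}S=A_{i}X_{i}+B_{i}U_{i}+E_{i},\qquad 0=C_{i}X_{i}+D_{i}U_{i}+F_{i}.
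\end{equation*}
\end{Assumption}

\subsection{Solvability of the Problem}

\begin{Theorem}\label{thm-regulation}
Under Assumptions \ref{ass-connected} to \ref{ass-regulator}, Problem \ref{prob} is solved by the observer (\ref{eq-observer}) together with $u_{i}=K_{xi}x_{i}+K_{vi}\eta_{i}$, where $K_{vi}=U_{i}-K_{xi}X_{i}$.
\end{Theorem}

\begin{Proof}
Put $\tilde{x}_{i}=x_{i}-X_{i}v$. By (\ref{eq-plant}) and Assumption \ref{ass-regulator},
\begin{align*}
  \tilde{x}_{i}(t+1)&=(A_{i}+B_{i}K_{xi})\tilde{x}_{i}(t)+B_{i}K_{vi}\tilde{\eta}_{i}(t)\\
  e_{i}(t)&=(C_{i}+D_{i}K_{xi})\tilde{x}_{i}(t)+D_{i}K_{vi}\tilde{\eta}_{i}(t).
\end{align*}
Choose $r<1$ larger than $\lambda$ and $\rho(A_{i}+B_{i}K_{xi})$. By Theorem \ref{thm-observer} and (\ref{eq-powers}), both $\tilde{\eta}_{i}(t)$ and $(A_{i}+B_{i}K_{xi})^{t}$ are $O(r^{t})$. Variation of constants then bounds $\|\tilde{x}_{i}(t)\|$ by a constant multiple of $(t+1)r^{t}$. Thus, $e_{i}(t)\to0$ exponentially, and $x_{i}=\tilde{x}_{i}+X_{i}v$ and $\eta_{i}=\tilde{\eta}_{i}+v$ are bounded whenever $v$ is.
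\end{Proof}

\section{An Example}\label{sec-example}

The following network shows that (\ref{eq-shift}) and (\ref{eq-drop}) cannot be improved when $T=0$. Let $N\ge2$ and $0<\delta\le1/2$, and call $m(t)=1+(t\bmod N)$ the hub at time $t$. The only neighbor of the hub is the leader, with adjacency weight $\delta/(1-\delta)$. The only neighbor of every other follower is the hub, with adjacency weight $(1-\delta)/\delta$. Writing $m=m(t)$, we have, for the followers $i\ne m$,
\begin{equation*}
  \omega_{m0}(t)=\omega_{ii}(t)=\delta,\qquad \omega_{mm}(t)=\omega_{im}(t)=1-\delta.
\end{equation*}
Assumption \ref{ass-connected} holds with $T=0$, so $\alpha=\delta$.

Run (\ref{eq-observer}) with $q=1$, $S=1$, $v=0$, and $\eta_{1}(0)\ge\cdots\ge\eta_{N}(0)>0$, and set $z_{i}=\eta_{i}$. Suppose that the values of the followers, read cyclically from the hub, are $y_{1}\ge\cdots\ge y_{N}$, as they are at $t=0$. After one step, the values read cyclically from the new hub are
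\begin{equation*}
  (1-\delta)y_{1}+\delta y_{k+1},\qquad k=1,\ldots,N
\end{equation*}
with $y_{N+1}=0$, and these are again sorted. Hence (\ref{eq-shift}) and (\ref{eq-drop}) are equalities at every step. Since $y_{1}\le V$, it follows that $V(t)\ge(1-\delta^{N})^{t}V(0)$.

\begin{Remark}
Consequently, for $T=0$, $N\ge2$, and $\delta\le1/2$, no rate $r<1-\delta^{N}$ in Lemma \ref{lem-key} is valid for all networks with these parameters. The lemma gives $\lambda=1-(1-\delta)\delta^{N}$, so $1-\lambda$ is within a factor of two of the best possible. We make no optimality claim for $T>0$.
\end{Remark}

\section{Conclusion}\label{sec-conclusion}

In this paper, we have reproved the exponential convergence of the distributed observer and the adaptive distributed observer of Liu and Huang, for jointly connected switching digraphs and leaders with $\rho(S)\le1$. Both results follow from one inequality for the sorted errors, which is obtained by shifting along a single path from the leader.

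\section*{Appendix}

A weighted digraph on the nodes $0,\ldots,N$ is given by numbers $a_{ij}\ge0$ with $a_{ii}=0$. When $a_{ij}>0$, the pair $(j,i)$ is an edge and $j$ is a neighbor of $i$. A path from $i_{0}$ to $i_{\ell}$ is a list of distinct nodes $i_{0},\ldots,i_{\ell}$ in which every $(i_{k-1},i_{k})$ is an edge, and $i_{k-1}$ is called the predecessor of $i_{k}$. Requiring distinct nodes does not change which nodes can be reached. The union of several digraphs on the same nodes has all of their edges.

A switching digraph $\bar{\mathcal{G}}_{\sigma(t)}$ consists of finitely many weighted digraphs $\bar{\mathcal{G}}_{1},\ldots,\bar{\mathcal{G}}_{n_{0}}$ and a map $\sigma:\ZZ^{+}\to\{1,\ldots,n_{0}\}$, which selects the weights $a_{ij}(t)$ in force at time $t$. No dwell time is required. A nonnegative square matrix is stochastic if each of its rows sums to one.

\end{document}
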